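# Distributed Optimization with a Fixed Quantizer: Optimal Error Floor and Near-Optimal Rate in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly convex distributed optimization over a directed graph. The nodes agree on quantized estimates through finite-time averaging, and evaluate their costs at these estimates. Let $p$ be the dimension, $\kappa$ the condition number, and $\Delta$ the quantization level. Existing algorithms of this type can stall at distance of order $\kappa\sqrt p\,\Delta$ from the optimal solution. We give two algorithms that converge linearly to distance $O(\sqrt{\kappa p}\,\Delta)$, and show that this floor is optimal for $p\ge2$. We then determine, in every dimension and up to logarithmic factors, the number of steps needed to guarantee an accuracy $\varepsilon$ above the floor. It is $\min\{p,\ \sqrt\kappa+\kappa^2p\Delta^2/\varepsilon^2\}$. The lower bound holds for every lattice quantizer with the same cell volume. Reaching the floor takes about $\min\{p,\kappa\}$ steps even for randomized algorithms.

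**Keywords:** Distributed optimization, quantized communication, directed graphs, lattice quantizers, lower bounds.

## 1. Introduction

Many estimation and learning tasks require $n$ nodes to solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{j=1}^n f_j(x),\tag{1}$$

where only node $v_j$ knows $f_j$. Over digital links, the nodes can agree only on quantized estimates of the solution $x^*$. We ask how close to $x^*$ they can get with a given quantizer, and how fast.

In Rikos et al. (2023), the authors combine gradient descent with finite-time quantized averaging. Their Theorem 1 states that the resulting algorithm, QuAGD, converges linearly up to a squared error $O(\Delta^2)$. Its step-size interval is nonempty only if $\kappa<3+2\sqrt2$. In Rikos et al. (2024), the rate is stated without this restriction. In Wu et al. (2026), the authors add momentum. Their algorithm, QANM, has contraction factor $1-\kappa^{-1/2}$, and its bound gives a squared error floor of order $\kappa^2p\Delta^2$. Exact convergence is possible if the quantizer is refined indefinitely (Lin et al., 2022; Rikos et al., 2024). Here, as in QuAGD and QANM, the quantizer is fixed.

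Related questions have been studied for a single processor. In Devolder et al. (2014), the authors introduce an inexact oracle that covers gradients taken at shifted points, and prove that fast methods must accumulate its errors. In Devolder et al. (2013) and Dvurechensky and Gasnikov (2016), intermediate methods trade speed against this accumulation. In Eamaz (2027), training with quantized weights is shown to have an average excess loss that is quadratic in the grid spacing.

Lower bounds for inexact oracles do not settle our question, because an algorithm with a fixed quantizer chooses its grid points and receives exact answers there. The dimension also matters, because cutting planes compete with gradient steps when $p<\kappa$.

**Main Contributions.**

- We lower the error floor for every $\kappa$, with one gradient evaluation and one averaging call per step (Theorem 1 and the table below).
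- We prove that no lattice quantizer with cell volume $\Delta^p$ allows a floor of smaller order (Theorem 2(a)).
- We determine the number of steps needed for a worst-case guarantee, in every dimension and at every accuracy above the floor, up to logarithmic factors (Theorem 2(b) and Corollary 1). This is our main result.
- We show that randomization does not reach the floor faster in any dimension, again up to logarithmic factors (Theorem 2(c)).

| Algorithm | Contraction factor | Order of squared error floor |
|---|---|---|
| QuAGD | $1-\Theta(1/\kappa)$ | $\kappa^2p\Delta^2$ |
| QANM | $1-\Theta(1/\sqrt\kappa)$ | $\kappa^2p\Delta^2$ |
| Algorithm 1, largest $\theta$ | $1-\Theta(1/\sqrt\kappa)$ | $\kappa^{3/2}p\Delta^2$ |
| Algorithm 1, smallest $\theta$ | $1-\Theta(1/\kappa)$ | $\kappa p\Delta^2$ |
| Algorithm 2 | $1-\Theta(1/p)$ | $\kappa p\Delta^2$ |

The algorithms adapt known ideas to quantized averaging. Algorithm 1 is an intermediate gradient method with unquantized internal variables, as in Courbariaux et al. (2015). Algorithm 2 is the center-of-gravity method of Levin (1965) and Newman (1965).

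The lower bound uses the maximum of linear forms of Nemirovski and Yudin (1983), random directions with a dead zone as in Woodworth and Srebro (2016), and a variant of the wall function of Bubeck et al. (2019). The new step is to make such a nonsmooth problem coincide, on a given lattice, with a smooth one, while losing only logarithmic factors in the dimension.

## 2. Notation and Background

**Notation.** The Euclidean norm is $\|\cdot\|$, and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Quantized Averaging.** Let $q_\Delta(y)=\Delta\lfloor y/\Delta\rfloor$, taken componentwise. We apply the protocol FAQuA of Rikos et al. (2023) to each component. We use only the following property (see also Wu et al., 2026, Proposition 1 and Lemma 1). Given local inputs $y_j$, all nodes obtain in finite time the same vector $\mathrm{Avg}(y_j)$. Its entries lie in $\Delta\mathbb Z$, and

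$$\Big\|\mathrm{Avg}(y_j)-\frac1n\sum_jy_j\Big\|_\infty\le2\Delta.\tag{2}$$

In $\mathbb R^p$ the Euclidean error is therefore at most $r:=2\sqrt p\,\Delta$.

**Lattices.** For a lattice $\Lambda$, $\det\Lambda$ is its cell volume and $\operatorname{cov}\Lambda$ its covering radius, both within its span. If $\Lambda$ has rank $q$, comparing volumes gives

$$\operatorname{cov}\Lambda\ge\max\Big\{\tfrac12,\sqrt{q/(2\pi e)}\Big\}(\det\Lambda)^{1/q}.\tag{3}$$

By Minkowski's theorem, $\Lambda$ has a nonzero vector of length at most $\sqrt q\,(\det\Lambda)^{1/q}$.

We call $\Lambda$ *sparse* if $\sum_{\xi\in\Lambda}e^{-\pi\|\xi\|^2}\le3/2$. Its nonzero vectors then satisfy $\|\xi\|^2\ge0.4$. The reverse Minkowski theorem (Regev and Stephens-Davidowitz, 2024) gives a universal $C_1\ge1$ with the following property. If every sublattice of a rank-$q$ lattice $\Lambda$ has determinant at least $1$, then $s\Lambda$ is sparse for all $s\ge C_1\ln(2q)$.

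**Convex Geometry.** A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). If $u$ is uniform on the unit sphere of a $d'$-dimensional subspace, then for every fixed $x$ and $a>0$ (Ball, 1997),

$$\Pr\big(|\langle u,x\rangle|>a\|x\|\big)\le2e^{-d'a^2/2}.\tag{4}$$

## 3. Problem Formulation

The nodes must find a point within distance $\varepsilon$ of $x^*$. They start at the origin, and $\|x^*\|\le R$. At each step they evaluate their costs at a common point of the grid $\Delta\mathbb Z^p$ and call $\mathrm{Avg}$ once.

For the lower bounds we allow much more. Let $\Lambda\subset\mathbb R^p$ be any full-rank lattice with $\det\Lambda=\Delta^p$. An *$N$-step $\Lambda$-method* adaptively chooses $N$ points of $\Lambda$. It receives the exact value and gradient of $f$ at each, and outputs any $\hat x\in\mathbb R^p$. Its memory and computation are unlimited. On instances with $f_1=\dots=f_n$, every distributed algorithm of the above type is a $\Delta\mathbb Z^p$-method.

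A deterministic method *has accuracy $\varepsilon$* if $\|\hat x-x^*\|\le\varepsilon$ for every $L$-smooth, $\mu$-strongly convex $f$ with $\|x^*\|\le R$. A randomized method must achieve this with probability at least $2/3$ for every such $f$. A guarantee that holds for all random choices, as in the theorems for QuAGD and QANM, counts as deterministic, since those choices can be fixed.

## 4. Distributed Optimization with Optimal Error Floor

We make the following assumptions.

**Assumption 1.** The communication digraph is strongly connected.

**Assumption 2.** Each $f_j$ is differentiable, and $f$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$ and $f^*=f(x^*)$.

**Assumption 3.** The nodes know $\Delta$, $L$, $\mu$, and an upper bound on the diameter. For Algorithm 2 they also know $R$.

Assumption 1 and the diameter bound are needed only for (2). Assumption 2 does not require the local costs to be convex.

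### 4.1 Quantized Averaged Algorithms

**Algorithm 1 (Quantized Averaged Intermediate Gradient).**

*Input:* $\theta\in[1/(2\kappa),\,1/\sqrt{2\kappa}]$ and $\beta=1/(2\kappa\theta)$.

*Initialization:* $z_j^{[0]}=w_j^{[0]}=0$.

*Iteration:* For $k=0,1,\dots$, each node $v_j$ computes:

1. $x^{[k]}=\mathrm{Avg}\big((1-\beta)w_j^{[k]}+\beta z_j^{[k]}\big)$;
2. $z_j^{[k+1]}=\big(z_j^{[k]}+\theta\,(x^{[k]}-\nabla f_j(x^{[k]})/\mu)\big)/(1+\theta)$;
3. $w_j^{[k+1]}=\big(w_j^{[k]}+\theta z_j^{[k+1]}\big)/(1+\theta)$.

*Output after $k$ steps:* $x^{[k]}$.

**Algorithm 2 (Quantized Averaged Cutting Plane).**

*Initialization:* $\mathcal C^{[0]}=\{z:\|z\|\le R\}$.

*Iteration:* For $k=0,1,\dots$, each node $v_j$ computes:

1. the centroid $y^{[k]}$ of $\mathcal C^{[k]}$, and $x^{[k]}=q_\Delta(y^{[k]})$;
2. $(g^{[k]},F^{[k]})=\mathrm{Avg}\big(\nabla f_j(x^{[k]})/\mu,\ f_j(x^{[k]})/(L\Delta)\big)$;
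3. $\mathcal C^{[k+1]}=\{z\in\mathcal C^{[k]}:\langle g^{[k]},z-y^{[k]}\rangle\le0\}$.

*Output after $k$ steps:* $\bar x^{[k]}=x^{[i]}$, where $i<k$ is the first index minimizing $F^{[i]}$.

QuAGD overwrites each state by a rounded average, so steps shorter than $\Delta$ can be lost. In Algorithm 1 the rounded average selects the evaluation point, while short steps accumulate in $z_j$. In Algorithm 2 all nodes hold the same search region. A cut can remove points near $x^*$ only when the current estimate is already good.

### 4.2 Convergence of Algorithms 1 and 2

Let $z^{[k]}$ and $w^{[k]}$ be the network averages of the variables of Algorithm 1. Put

$$\mathcal E^{[k]}=f(w^{[k]})-f^*+\tfrac\mu2\|z^{[k]}-x^*\|^2.$$

**Lemma 1.** For $k\ge0$, $(1+\theta)\mathcal E^{[k+1]}\le\mathcal E^{[k]}+\theta Lr^2/\beta$.

*Proof.* Drop the index $k$ and mark step $k+1$ by $+$. Let

$$\phi(\cdot)=f(x)+\langle\nabla f(x),\cdot-x\rangle+\tfrac\mu2\|\cdot-x\|^2 ,$$

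so that $\phi\le f\le\phi+\frac L2\|\cdot-x\|^2$. The point $z^+$ minimizes the quadratic $\frac\mu2\|\cdot-z\|^2+\theta\phi$. Evaluating this quadratic at $x^*$ gives

$$\tfrac\mu2\|z^+-z\|^2+\theta\phi(z^+)+\tfrac{\mu(1+\theta)}2\|z^+-x^*\|^2\le\tfrac\mu2\|z-x^*\|^2+\theta f^*.\tag{5}$$

Let $a=(1-\beta)w+\beta z^+$, and note that $\beta\le1$. By (2), $\|a-x\|\le\beta\|z^+-z\|+r$. Hence

$$f(a)\le(1-\beta)f(w)+\beta\phi(z^+)+L\beta^2\|z^+-z\|^2+Lr^2 .$$

We have $(1+\theta)w^+=(1+\theta-\theta/\beta)w+(\theta/\beta)a$, with $\theta/\beta=2\kappa\theta^2\le1$. Convexity and $L\theta\beta=\mu/2$ give

$$(1+\theta)f(w^+)\le f(w)+\theta\phi(z^+)+\tfrac\mu2\|z^+-z\|^2+\theta Lr^2/\beta .$$

Adding (5) proves the claim. ∎

**Lemma 2.** In Algorithm 2, if $\langle g^{[k]},z-y^{[k]}\rangle\ge0$, then $f(x^{[k]})-f^*\le L\|z-x^*\|^2+\frac52Lr^2$.

*Proof.* Drop the index $k$. We have $\|x-y\|\le r/2$ and $\|\mu g-\nabla f(x)\|\le\mu r$. Therefore

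$$\langle\nabla f(x),z-x\rangle\ge-\mu r\big(\|z-x\|+\tfrac r2\big)-\tfrac r2\|\nabla f(x)\| .$$

Strong convexity then gives $f(z)\ge f(x)-\frac r2\|\nabla f(x)\|-\mu r^2$. Since $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$,

$$\tfrac r2\|\nabla f(x)\|\le\tfrac12(f(x)-f^*)+\tfrac14Lr^2.$$

The claim follows from $f(z)-f^*\le\frac L2\|z-x^*\|^2$. ∎

**Theorem 1.** Under Assumptions 1–3, for all $p\ge1$, $\kappa\ge1$ and $k\ge1$:

(a) Algorithm 1 satisfies
$$\|x^{[k]}-x^*\|^2\le4\kappa R^2(1+\theta)^{-k}+48\,\theta\kappa^2p\Delta^2 .$$

(b) Algorithm 2 satisfies
$$\|\bar x^{[k]}-x^*\|^2\le8\kappa R^2e^{-0.9k/p}+28\,\kappa p\Delta^2 .$$

*Proof.* (a) Lemma 1 and $\mathcal E^{[0]}\le LR^2$ give $\mathcal E^{[k]}\le LR^2(1+\theta)^{-k}+Lr^2/\beta$. Both $w^{[k]}$ and $z^{[k]}$ have squared distance at most $2\mathcal E^{[k]}/\mu$ from $x^*$. By (2), $\|x^{[k]}-x^*\|^2\le4\mathcal E^{[k]}/\mu+2r^2$. Finally, $4\kappa/\beta+2\le12\theta\kappa^2$.

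(b) Fix $t$ with $(1-1/e)^{k/p}<t\le1$. We claim that some $i<k$ and some $z$ with $\|z-x^*\|\le2tR$ satisfy the hypothesis of Lemma 2. If some $g^{[i]}=0$, take $z=x^*$. Otherwise, by Grünbaum's inequality, the set $x^*+t(\mathcal C^{[0]}-x^*)\subset\mathcal C^{[0]}$ has larger volume than $\mathcal C^{[k]}$, so one of its points was cut off.

By (2), selecting the output through $F^{[i]}$ loses at most $4L\Delta^2\le Lr^2$. Thus $f(\bar x^{[k]})-f^*\le4Lt^2R^2+\frac72Lr^2$. Let $t$ decrease to its bound and use strong convexity. ∎

**Remark 1.** The larger floor of QuAGD and QANM is not an artifact of their analysis. Take $f_j=\frac\mu2\|x-x^*\|^2$ with $x^*=(\kappa\Delta/4)\mathbf 1$, and any step-size at most $2/L$. The gradient step from the origin is rounded back to the origin. Both algorithms then keep the squared error $\kappa^2p\Delta^2/16$ forever.

**Remark 2.** We count optimization steps at a given resolution $\Delta$, and do not count bits or local computation. Gradients are scaled by $1/\mu$, so the transmitted integers can be larger than in QuAGD. The centroids in Algorithm 2 are expensive to compute.

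## 5. Lower Bounds for Every Lattice Quantizer

Throughout this section $\kappa\ge3$.

### 5.1 Hiding the Solution between Lattice Points

**Lemma 3.** Let $p\ge2$, and let $e_0$ be a unit vector parallel to a vector of $\Lambda$. Suppose the projection of $\Lambda$ onto $e_0^\perp$ has covering radius at least $\varrho$. Put $a=\sqrt\kappa\,\varrho/80$. If $R\ge\varrho+a$ and $\varepsilon<a$, then no $\Lambda$-method has accuracy $\varepsilon$.

*Proof.* Write $x=(x',t)\in e_0^\perp\times\mathbb R$. The Voronoi cell of the origin in the projected lattice is convex, so it contains a point $z$ of norm $\varrho$. No projected lattice point is closer than $\varrho$ to $z$. Let

$$b(x')=\frac{\varrho^2}6\Big(1-\frac{\|x'-z\|^2}{\varrho^2}\Big)_+^3 .$$

Then $|b|\le\varrho^2$, $\|\nabla b\|\le\varrho$ and $\|\nabla^2b\|\le1$. With $\alpha=0.15/\cos(1/80)<1/6$, define

$$f_\pm(x)=\tfrac L3\|x'-z\|^2+\mu t^2\mp\alpha L\,b(x')\sin\frac{t}{\sqrt\kappa\,\varrho}.$$

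The second derivative of the last term in a direction $(\xi,\zeta)$ has absolute value at most

$$\alpha\big(\sqrt L\|\xi\|+\sqrt\mu|\zeta|\big)^2\le\tfrac13\big(L\|\xi\|^2+\mu\zeta^2\big).$$

As $\kappa\ge3$, both functions are $L$-smooth and $\mu$-strongly convex. The gradient of $f_\pm$ vanishes at $(z,\pm a)$.

The two functions have the same values and gradients on $\Lambda$. The output therefore has the same distribution for both, while the two minimizers are more than $2\varepsilon$ apart. ∎

### 5.2 A Smooth Function That Looks Nonsmooth on a Sparse Lattice

In this subsection and the next, $\Lambda\subset\mathbb R^q$ is sparse and has full rank. Put

$$d=\Big\lfloor\frac q{2\ln\kappa}\Big\rfloor,\qquad\tau^2=\frac{60\ln(2q)}d,\qquad c_0=10^{-17},\qquad\eta=\frac{c_0}{12},\qquad\delta=\eta q,$$

and assume $d\ge1$. We first find a subspace of nearly full dimension that the lattice avoids.

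**Lemma 4.** There is a $d$-dimensional subspace $W$ such that

$$\operatorname{dist}^2(\xi,W)+\|\xi\|^2/\kappa\ge c_0\min\{\|\xi\|^2,q\}\qquad\text{for all }\xi\in\Lambda.\tag{6}$$

*Proof.* By sparsity, at most $\frac32e^{\pi q}$ lattice points have norm at most $\sqrt q$. Taking differences, the same bound holds in any ball of radius $\sqrt q/2$. The ball of radius $2^j\sqrt q$ is covered by $(5\cdot2^j)^q$ such balls. It therefore contains at most $(175\cdot2^j)^q$ lattice points.

Choose $W$ uniformly at random. Let $g$ be a standard Gaussian vector in $\mathbb R^q$, and let $g'$ consist of its first $q-d$ entries. For $\xi\ne0$,

$$\Pr\big(\operatorname{dist}(\xi,W)\le t\|\xi\|\big)=\Pr(\|g'\|\le t\|g\|)\le\mathbb E\,e^{(\|g\|^2-\|g'\|^2/t^2)/4}\le2^{q/2}t^{q-d}.$$

Assign to each nonzero $\xi$ with $\|\xi\|^2\le\kappa q$ the least $j\ge0$ such that $\|\xi\|\le2^j\sqrt q$. Then $2^j\le2\sqrt\kappa$. Use $t=10^{-8}2^{-j}$ for this $\xi$. Since $d\le q/2$ and $(2\sqrt\kappa)^d\le e^q$, the probabilities sum to at most

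$$250^q\,10^{-4q}\sum_j2^{jd}\le2(e/40)^q<1 .$$

Hence some $W$ satisfies $\operatorname{dist}(\xi,W)\ge\frac12 10^{-8}\min\{\|\xi\|,\sqrt q\}$ for all these $\xi$. For longer vectors, the second term in (6) suffices. ∎

Fix this $W$. Call a unit vector $u$ *flat* if $|\langle u,\xi\rangle|\le\tau\|\xi\|^2$ for all $\xi\in\Lambda$. If $u$ is uniform on the unit sphere of a subspace of dimension at least $d/2$, then (4) and sparsity give

$$\Pr(u\text{ is not flat})\le\sum_{\xi\ne0}2e^{-15\ln(2q)\|\xi\|^2}\le(2q)^{-4}.\tag{7}$$

Let $u_1,\dots,u_m\in W$ be orthonormal and flat, and let $0<G\le\eta/\tau$. In particular, $G\le\eta\sqrt q$. We will imitate the nonsmooth function $H(x)=G\max_i\langle u_i,x\rangle$. Define

$$\zeta_i(x)=\operatorname{sign}\langle u_i,x\rangle\,\big(G|\langle u_i,x\rangle|-\delta\big)_+,\qquad h=\max_{i\le m}\zeta_i,$$

$$A_0=0,\qquad A_i=\Big(1-\frac{h-\max_{j\le i}\zeta_j}\delta\Big)_+,\qquad\lambda_i=A_i-A_{i-1},\qquad V=G\sum_i\lambda_iu_i .$$

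The weights $\lambda_i$ are nonnegative and sum to one. They have two further properties:

- (P1) If $\lambda_i>0$, then $\zeta_i>h-\delta$.
- (P2) If $\max_{j\le k}\zeta_j=h$, then $\lambda_i=0$ for $i>k$. In that case $h$ and $V$ are unchanged when $u_{k+1},\dots,u_m$ are deleted.

The field $V$ need not be a gradient. On the lattice, however, a quadratic term conceals this. For $\nu\in[1/\kappa,1]$, let

$$Q(x)=\tfrac12\operatorname{dist}^2(x,W)+\tfrac\nu2\|x\|^2 .$$

**Lemma 5.** There is a convex, $8$-smooth function $\Phi$ on $\mathbb R^q$ with $\Phi=Q+h$ and $\nabla\Phi=\nabla Q+V$ at all points of $\Lambda$. If $\sigma\ge\max\{\sqrt q,\operatorname{cov}\Lambda\}$, then on all of $\mathbb R^q$,

$$\|\nabla\Phi-\nabla Q\|\le11\sigma,\qquad|\Phi-Q-H|\le6\sigma^2.\tag{8}$$

*Proof.* The map $\zeta\mapsto\lambda$ is continuous and piecewise affine. On an open piece, let $i_1<\dots<i_k$ be the indices of positive weight. Then

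$$\delta\lambda_{i_1}=\delta+\zeta_{i_1}-\zeta_{i_k},\qquad\delta\lambda_{i_j}=\zeta_{i_j}-\zeta_{i_{j-1}}\quad(j\ge2).$$

On these indices, the Jacobian is $1/\delta$ times the identity minus a permutation matrix. The map is therefore $(2/\delta)$-Lipschitz.

Take $x,x'\in\Lambda$, and put $\xi=x'-x$ and $\omega=\min\{\|\xi\|^2,q\}$. We obtain

$$\|V(x')-V(x)\|\le\min\{2G^2\|\xi\|/\delta,\ 2G\}\le2\eta\sqrt\omega.\tag{9}$$

Next, we claim that

$$h(x')-h(x)-\langle V(x),\xi\rangle\ge-3\eta\omega.\tag{10}$$

By flatness, both $|h(x')-h(x)|$ and $|\langle V(x),\xi\rangle|$ are at most $\eta\|\xi\|^2$. Also, $|\zeta_i-G\langle u_i,\cdot\rangle|\le\delta$ and (P1) give

$$h(x')\ge\sum_i\lambda_i(x)\zeta_i(x')\ge h(x)+\langle V(x),\xi\rangle-3\delta .$$

These two bounds prove (10).

Let $\varphi=Q+h$, $\gamma=\nabla Q+V$ and $T=2Q(\xi)$. By (6), $T\ge c_0\omega=12\eta\omega$. Since $\|\nabla Q(\xi)\|^2\le2T$, (9) gives $\|\gamma(x')-\gamma(x)\|^2\le4T$. With (10),

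$$\varphi(x')-\varphi(x)-\langle\gamma(x),\xi\rangle\ge\frac T2-\frac T4\ge\frac1{16}\|\gamma(x')-\gamma(x)\|^2.\tag{11}$$

This is the smooth convex interpolation condition (Taylor et al., 2017; Azagra and Mudarra, 2017). We recall why it suffices. The function

$$\Psi(g)=\sup_{x\in\Lambda}\Big\{\langle g,x\rangle-\varphi(x)+\tfrac1{16}\|g-\gamma(x)\|^2\Big\}$$

is closed and $\frac18$-strongly convex. By (11), the supremum at $g=\gamma(x)$ is attained at $x$, so $x\in\partial\Psi(\gamma(x))$. Its conjugate $\Phi$ is thus $8$-smooth and has the required values and gradients.

Finally, $\Phi-Q$ is $10$-smooth. At a lattice point its gradient has norm at most $G$, and its value is within $\delta$ of $H$. Comparison with a nearest lattice point gives the bounds $G+10\sigma$ and $5\sigma^2+2G\sigma+\delta$, which imply (8). ∎

### 5.3 Number of Steps on a Sparse Lattice

**Lemma 6.** Let $\sigma=\varepsilon/\sqrt\kappa\ge\max\{\sqrt q,\operatorname{cov}\Lambda\}$ and $K'=\sigma^2/q$. Consider an $N$-step $\Lambda$-method, $N\ge1$, with

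$$N\le\frac{c\min\{q,\kappa/K'\}}{\ln(2q)\ln\kappa}\quad\text{(deterministic)},\qquad N\le\frac{c\min\{q,\kappa\}}{K'\ln(2q)\ln\kappa}\quad\text{(randomized)}.$$

Then there is a $13$-smooth, $(13/\kappa)$-strongly convex $f$ with $\|x^*\|\le24\varepsilon$ on which $\|\hat x-x^*\|>\varepsilon$ with probability at least $1/2$.

*Proof.* **Step 1: Parameters.** Set

$$m=2N,\quad\nu=\frac{13}\kappa,\quad\rho=12\varepsilon,\quad t=\frac\rho{\sqrt m},\quad G=2\nu\rho\sqrt m,\quad\Gamma=Gt=3744\,\sigma^2 .$$

For small $c$, either hypothesis gives $\nu\le1$ and $4m\le d$. Hence $\tau^2\le240\ln(2q)\ln\kappa/q$. Since $G^2=2\nu\Gamma m$, either hypothesis also gives $G\tau\le\eta$. The randomized hypothesis further gives

$$4\tau^2m\Gamma\le\delta.\tag{12}$$

Put $b=0$ in the deterministic case and $b=4G\tau\Gamma/\delta$ in the randomized case. In both cases,

$$b\tau m\le G,\qquad b^2\le4G^2\Gamma/(m\delta)\le\Gamma.\tag{13}$$

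**Step 2: The function.** For a flat orthonormal system $u_1,\dots,u_m$ in $W$, take $\Phi$ from Lemma 5. Define

$$S_k=\{g\in W:\ \|g\|\le b,\ |\langle g,u_i\rangle|\le b\tau\text{ for }i\le k\},$$

$$B(x)=\max_{g\in S_m}\big\{\langle g,x\rangle-\tfrac12\|g\|^2\big\}.$$

The wall function $B$ is convex and $1$-smooth, and its gradient is the unique maximizer. Let

$$f(x)=\tfrac\nu2\|x\|^2+\max_{0\le\alpha\le1}\Big\{\alpha\Phi(x)+(1-\alpha)\big(Q(x)+B(x)-2\Gamma\big)+\tfrac\Gamma2\alpha(1-\alpha)\Big\}.\tag{14}$$

This function is $\nu$-strongly convex. The maximizing $\alpha$ is the projection of $\frac12+(\Phi-Q-B+2\Gamma)/\Gamma$ onto $[0,1]$. The gradient of the maximum is the corresponding mixture of the gradients of the two branches.

Both branches are $8$-smooth. By (8) and (13), their gradients differ by at most $11\sigma+b\le2\sqrt\Gamma$. So $f$ is smooth with constant $\nu+8+4\le13$.

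**Step 3: The minimizer.** Let $x^\circ=-t\sum_iu_i$. Then

$$Q(x^\circ)+\tfrac\nu2\|x^\circ\|^2=\Gamma/2,\qquad H(x^\circ)=-\Gamma,\qquad B(x^\circ)\le b\tau tm\le\Gamma .$$

Since $6\sigma^2\le\Gamma/16$, (8) gives $f(x^\circ)\le\frac\Gamma2-\frac{15\Gamma}{16}+\frac\Gamma8=-\frac{5\Gamma}{16}$. It also gives $f\ge\nu\|\cdot\|^2+H-\Gamma/16$. Hence

$$\nu\|x^*\|^2+H(x^*)\le-\Gamma/4.$$

Using $H(x)\ge-G\|x\|/\sqrt m$, we conclude that

$$\|x^*\|\le2\rho,\qquad\langle u_i,x^*\rangle\le-t/4\quad\text{for all }i.$$

Consequently, the error exceeds $\varepsilon$ whenever

$$\|\hat x\|>3\rho\qquad\text{or}\qquad|\langle u_i,\hat x\rangle|\le t/8\ \text{ for all }i>N.\tag{15}$$

In the second case, the error is at least $\sqrt N\,t/8=\rho/(8\sqrt2)>\varepsilon$.

**Step 4: Truncated answers.** At $x\in\Lambda$, Lemma 5 and (14) express $(f(x),\nabla f(x))$ through $x$, $h$, $V$, $B$ and $\nabla B$. The *$k$-truncated answer* is the same expression, with $h$ and $V$ built from $u_1,\dots,u_k$, and with $S_k$ in place of $S_m$. All numerical parameters stay the same.

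We run the method with the $k$-truncated answer at step $k$. Call its queries $x_1,\dots,x_N$ and its output $x_{N+1}$. Then $x_k$ depends only on $u_1,\dots,u_{k-1}$ and on the random choices of the method. It remains to show that these are the true answers and that (15) holds.

**Step 5: Deterministic methods.** Choose the vectors in order. Let $u_k\in W$ be a flat unit vector orthogonal to $u_1,\dots,u_{k-1}$ and to all $x_j$ with $j\le\min\{k,N+1\}$. There are at most $2m\le d/2$ constraints, so it exists by (7).

Then $\zeta_i(x_k)=0$ for all $i\ge k$. By (P2) and $B=0$, every truncated answer is true. The output is orthogonal to $u_i$ for $i>N$, so (15) holds.

**Step 6: Randomized methods.** Draw $u_1,\dots,u_m$ as a uniformly random orthonormal system in $W$. Let $W_k$ be the orthogonal complement of $u_1,\dots,u_{k-1}$ in $W$, and let $y_k$ be the projection of $x_k$ onto $W_k$. Conditionally on $u_1,\dots,u_{k-1}$ and the random choices of the method, each $u_i$ with $i\ge k$ is uniform on the unit sphere of $W_k$.

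By (4) and (7), with probability at least $1-q(2q)^{-4}-2q^2(2q)^{-15}\ge1/2$, all $u_i$ are flat and

$$|\langle u_i,x_k\rangle|=|\langle u_i,y_k\rangle|\le\tau\|y_k\|\qquad(k\le N+1,\ i\ge k).\tag{16}$$

Assume this event and fix $k\le N$.

First consider the maximizer of $\langle g,x_k\rangle-\frac12\|g\|^2$ over $S_{k-1}$. This set constrains the component of $g$ in $W_k$ only through its norm. That component of the maximizer is therefore a multiple of $y_k$, of norm at most $b$. By (16), the maximizer lies in $S_m\subset S_k\subset S_{k-1}$. So truncation changes neither $B(x_k)$ nor $\nabla B(x_k)$.

Now put $a=G\tau\|y_k\|$, so that $|\zeta_i(x_k)|\le(a-\delta)_+$ for $i\ge k$. There are three cases.

- If $a\le\delta$, all these $\zeta_i$ vanish, and (P2) applies.
- If $\zeta_i(x_k)\ge a$ for some $i<k$, then (P2) applies again.
- Otherwise $a>\delta$, and $h(x_k)\le a$ with or without truncation. The vector $by_k/\|y_k\|$ lies in $S_m$ by (16). Using (13) and $\Gamma\ge\delta$,
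$$B(x_k)-2\Gamma\ge\frac{4\Gamma a}\delta-\frac{5\Gamma}2\ge a+\frac\Gamma2 .$$
Hence $\alpha=0$ in (14), and the answer does not involve $h$ or $V$.

In every case the truncated answer is true. If $\|x_{N+1}\|\le3\rho$, then (12) and (16) give $|\langle u_i,x_{N+1}\rangle|\le3\tau\sqrt m\,t\le t/8$ for $i>N$. So (15) holds.

By averaging, some fixed flat system makes the method fail with probability at least $1/2$. ∎

### 5.4 Optimality of Algorithms 1 and 2

We can now treat all lattices. Write

$$K=\frac{\varepsilon^2}{\kappa p\Delta^2},\qquad\ell=\ln(p\kappa).$$

**Theorem 2.** Let $p\ge2$ and $\kappa\ge3$, and let $\Lambda\subset\mathbb R^p$ be any full-rank lattice with $\det\Lambda=\Delta^p$.

(a) If $R\ge\sqrt{\kappa p}\,\Delta$ and $\varepsilon<\sqrt{\kappa p}\,\Delta/720$, then no $\Lambda$-method has accuracy $\varepsilon$, whatever its number of steps.

(b) If $K\ge1$ and $R\ge4000\,\varepsilon$, every deterministic $\Lambda$-method of accuracy $\varepsilon$ has
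$$N\ge c\,\ell^{-6}\min\{p,\ \kappa/K\}.$$

(c) Under the conditions of (b), every randomized $\Lambda$-method of accuracy $\varepsilon$ has
$$N\ge c\,\ell^{-6}\min\{p,\kappa\}/K.$$

*Proof.* Rescale so that $\Delta=1$. Let $\Lambda_0$ be the projection of $\Lambda$ along a shortest nonzero lattice vector, whose length is at most $\sqrt p$. Then

$$\det\Lambda_0\ge p^{-1/2},\qquad\operatorname{cov}\Lambda_0\ge\operatorname{cov}\Lambda-\sqrt p/2 .$$

By (3), $\operatorname{cov}\Lambda_0\ge\sqrt p/9$. Lemma 3 with $\varrho=\sqrt p/9$ proves (a).

For (b) and (c), at least one step is needed, so we may assume $K\le\kappa$. If $\operatorname{cov}\Lambda>161\sqrt{Kp}$, then Lemma 3 with $\varrho=160\sqrt{Kp}$ and $a=2\varepsilon$ excludes accuracy $\varepsilon$ altogether. So assume $\operatorname{cov}\Lambda\le161\sqrt{Kp}$.

We remove the finely quantized directions, following the canonical filtration used by Regev and Stephens-Davidowitz (2024). Choose a sublattice $M$ that minimizes $2^{\operatorname{rank}M}\det M$, where $\{0\}$ has value $1$. The minimum is attained, because only finitely many sublattices have determinant at most $1$. Minimality gives $M=\Lambda\cap\operatorname{span}M$ and $k:=\operatorname{rank}M<p$.

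Let $P$ be the orthogonal projection onto $M^\perp$. Then $\Lambda'=P\Lambda$ is a lattice of rank $q=p-k$, and $\det\Lambda'=1/\det M\ge2^k$. By (3),

$$2^{k/q}\le2\operatorname{cov}\Lambda'\le322\sqrt{\kappa p}.$$

It follows that $q\ge cp/\ell$.

Every sublattice $M'$ of $\Lambda'$ has a preimage in $\Lambda$ of rank $k+\operatorname{rank}M'$ and determinant $\det M\det M'$. Minimality gives $2^{\operatorname{rank}M'}\det M'\ge1$. By the reverse Minkowski theorem applied to $2\Lambda'$, the lattice $s\Lambda'$ is sparse for $s=2C_1\ln(2p)$.

For a $13$-smooth, $(13/\kappa)$-strongly convex $f$ on $M^\perp$, the function

$$\tilde f(x)=\frac L{13s^2}f(sPx)+\frac\mu2\|x-Px\|^2$$

is $L$-smooth and $\mu$-strongly convex. A $\Lambda$-method for $\tilde f$ yields an $s\Lambda'$-method for $f$ with the same number of steps and with output $sP\hat x$.

Apply Lemma 6 to that method with $\varepsilon'=161s\varepsilon$. Then

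$$\sigma=161s\sqrt{Kp}\ge\max\{\sqrt q,\operatorname{cov}(s\Lambda')\},\qquad K'=\sigma^2/q\le C\ell^3K .$$

If $N$ violates (b) or (c) with a small enough $c$, it satisfies the corresponding hypothesis of Lemma 6. The resulting $\tilde f$ has a minimizer of norm at most $24\cdot161\,\varepsilon\le R$. The error exceeds $\varepsilon$ with probability at least $1/2$, which is a contradiction. ∎

**Corollary 1.** Let $p\ge2$, $\kappa\ge3$, $K\ge56$ and $R\ge4000\,\varepsilon$. Put

$$N^*=\min\Big\{p,\ \sqrt\kappa+\frac{\kappa^2p\Delta^2}{\varepsilon^2}\Big\}.$$

One of Algorithms 1 and 2 guarantees accuracy $\varepsilon$ in $CN^*\ln(\kappa R/\varepsilon)$ steps. For every lattice $\Lambda$ of cell volume $\Delta^p$, every deterministic $\Lambda$-method needs at least $cN^*/\ell^6$ steps.

*Proof.* Take $\theta=\min\{K/(96\kappa),\,1/\sqrt{2\kappa}\}$. Both floors in Theorem 1 are then at most $\varepsilon^2/2$, which gives the upper bound.

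For the lower bound, we use the known result for unrestricted queries. If $p\ge2N+2$, every deterministic $N$-step first-order method has worst-case error at least $(1-\kappa^{-1/2})^NR$ (Drori and Taylor, 2022). This gives $N\ge c\min\{p,\sqrt\kappa\}$. Combine it with Theorem 2(b). ∎

**Remark 3.** Suppose a $\Lambda$-method guarantees, even only in expectation,

$$\|x^{[k]}-x^*\|^2\le(p\kappa)^{O(1)}(1-\vartheta)^kR^2+O(\kappa p\Delta^2).$$

Take $K$ to be a large constant and $R=4000\,\varepsilon$. By Markov's inequality, the method has accuracy $\varepsilon$ after $O(\ell/\vartheta)$ steps. Theorem 2(c) then forces $\vartheta=O(\ell^7/\min\{p,\kappa\})$. Theorem 1 attains $\vartheta=c/\min\{p,\kappa\}$.

**Remark 4.** For randomized methods, Theorem 2(c) matches Theorem 1 up to logarithmic factors in two regimes: in every dimension when $K\ge56$ is bounded, and for $56\le K\le\sqrt\kappa$ when $p\ge\kappa$. For $p<\kappa$ and large $K$, we do not determine the randomized complexity.

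## 6. Conclusions and Future Directions

We lowered the error floor of optimization with finite-time quantized averaging from order $\kappa\sqrt p\,\Delta$ to the optimal order $\sqrt{\kappa p}\,\Delta$. We also determined, up to logarithmic factors, how many steps each accuracy above this floor requires in every dimension. For worst-case guarantees, no lattice quantizer improves on the uniform scalar quantizer by more than such factors. It remains open to remove the logarithms and to close the gap described in Remark 4.
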